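\documentclass[prx,aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wt}{\operatorname{weight}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Short Proofs of the Threshold Bounds for Noisy Quantum Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a noisy quantum tree a qubit is encoded again and again, with noise on every edge and no correction along the way. For stabilizer encoders and Pauli noise, Yadavalli and Marvian proved that information decays exponentially with the depth when the noise is strong. They also proved that entanglement reaches every depth when the noise is weak, provided that the code has distance at least two or the tree is their Bell tree. We prove each direction by an induction on one number. For decay, the number is a classical fidelity assigned to a pair of channels. The proof uses no theorem on classical broadcasting and improves the bounds by a factor $\sqrt2$. For protection, the number measures what the environment learns, and the proof analyzes no decoder. It applies to any code of distance at least two on $b$ qubits, stabilizer or not. If each edge independently suffers an arbitrary error with probability $\eta\le 1/(16b^4)$, the optimal logical error is at most $6b^2\eta$ at every depth. The same lemma gives a non-zero threshold for the Bell tree, although a smaller one than was known. A short appendix recovers and improves the original constants, including those for the Bell tree, for the original decoders.
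\end{abstract}

\maketitle

\section{Introduction}

Spreading a message over many carriers protects it from local noise, but the spreading is itself noisy. The basic classical model of this tension is broadcasting on a tree. A bit is copied to $b$ children, each copy is flipped with probability $p$, and the process repeats. Distant generations remember the original bit if $b(1-2p)^2>1$, and forget it exponentially fast if $b(1-2p)^2<1$ \cite{EKPS}.

Yadavalli and Marvian \cite{YM} replaced copying by the encoder of a stabilizer code, and bit flips by a Pauli channel. Their main theorem, which is spread over several propositions, has three parts.
\begin{itemize}
\item[(A)] \emph{Decay.} Under depolarizing noise of strength $\epsilon$, dephasing the input in the eigenbasis of a Pauli operator changes a tree of depth $T$ by at most $\sqrt{2W(1-\epsilon)^T}$ in diamond norm. Here $W$ is the weight of any Pauli representative of that operator on the leaves. Similar bounds hold for independent bit and phase flips, if the representatives at all levels contain only $\sigma_x$ and $\sigma_z$.
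\item[(B)] \emph{Protection.} If the code has distance $d\ge2$ and the noise is weak enough, an efficient decoder recovers entanglement at every depth. For $d=2$, a total error probability $\eta<1/(16b^4+4b^2)$ per edge gives a logical error of at most $(1+8b^2)\eta$.
\item[(C)] \emph{The Bell tree.} A non-zero threshold also exists for the binary tree whose encoder is a Hadamard gate followed by a CNOT, although this code has distance one.
\end{itemize}
In this paper we derive (A) from one short lemma, and (B) and (C) from another. Each lemma assigns a number to a subtree and says how that number changes across an edge and across a node.

\subsection*{Comparison with the original proof}

In Ref.~\cite{YM}, part (A) is a reduction to the classical problem. One moves the errors to the leaves, extracts a logical subtree, shows that the errors outside it can be discarded, and applies Theorem $1.3'$ of Ref.~\cite{EKPS}. Our induction runs on the quantum channels themselves, so it needs neither the reduction nor the classical theorem. Its main step is the triangle inequality in the plane.

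For (B) and (C), Ref.~\cite{YM} builds three decoders, for $d\ge3$, for $d=2$ and for the Bell tree. The last two pass reliability bits between levels, and their analysis leads to coupled nonlinear recursions. We look instead at the environment. Its information about the input grows by at most $2\sqrt\eta$ across an edge and is squared, up to a constant, across a node. There is no case analysis, and no use of the stabilizer structure. Apart from basic facts about channels and norms, the two lemmas use only Uhlmann's theorem and the Powers--St\o rmer inequality.

\subsection*{Related work}

Sommers, Huse and Gullans \cite{SHG} studied the phase diagrams of these trees, exactly for heralded noise and numerically for Pauli noise.

The classical bound behind (A) has inductive proofs based on the $\chi^2$-information \cite{BCMR,AB}, and we borrow their pattern of adding an edge and then merging subtrees. The Bhattacharyya coefficient serves as a potential function for broadcasting in Ref.~\cite{ACGP}. The way we extend it to channels is Matsumoto's reverse test \cite{Mat}.

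That a channel can be corrected when its environment learns little is a standard principle \cite{SW,KSW,BO}. It was used recently to prove thresholds for quantum LDPC codes, through an expansion whose low-order terms carry no logical information \cite{Han}; see also Ref.~\cite{KM}. Our squaring step is a quantum analogue of the amplification of indistinguishability by cryptographic combiners \cite{MPR,LM}. What we add is the observation that these two quantities satisfy closed recursive inequalities on a noisy quantum tree.

\subsection*{Overview of Results}
\begin{itemize}
\item In Sec.~\ref{sec:decay} we prove (A). Proposition~\ref{prop:decay} implies Propositions 1--3 and Lemma 1 of Ref.~\cite{YM}, with the norm bounds reduced by a factor $\sqrt2$.
\item In Sec.~\ref{sec:protect} we prove the error bound in (B) for the optimal decoder, with slightly better constants, for every code of distance at least two.
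\item In Sec.~\ref{sec:bell} we prove (C) for the optimal decoder, and more generally a threshold for any encoder that reaches distance two after finitely many levels.
\item In Sec.~\ref{sec:bp} we recall why the optimal decoder is efficient for stabilizer trees with Pauli noise. This completes (B) and (C).
\item Ref.~\cite{YM} also attaches explicit constants to its three suboptimal decoders, and for the Bell tree these are better than the constants of Sec.~\ref{sec:bell}. Appendix~\ref{app} proves all of these bounds, two of them in stronger form. Unlike the main text, it is a shortened version of the original argument.
\end{itemize}

\section{The setup}\label{sec:setup}

\subsection{General Case}

Let $V:\mathbb C^2\to(\mathbb C^2)^{\otimes b}$ be an isometry with $b\ge2$, let $\cV(\rho)=V\rho V^\dagger$, and let $\cN$ be a single-qubit channel. The tree of depth $T$ is the channel $\cE_T$ defined by
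\begin{equation}\label{tree}
\cE_0=\id,\qquad \cE_{T+1}=(\cE_T\circ\cN)^{\otimes b}\circ\cV .
\end{equation}
For $\cN=\id$ it is an isometric channel $\cV_T$, with isometry $V_T$.

The encoder has \emph{distance at least two} if the reduced state of $V\rho V^\dagger$ on each single qubit is independent of the state $\rho$ \cite{KL}. The noise has \emph{error rate} $\eta$ if $\cN=(1-\eta)\,\id+\eta\,\cN'$ for some channel $\cN'$.

Let $\Phi=|\Phi\rangle\langle\Phi|$ be a maximally entangled state of a reference qubit and the input. The \emph{optimal logical error} of a channel $\cM$ with a qubit input is
\begin{equation}
r(\cM)=1-\max_{\cR}\ \langle\Phi|\,(\id\otimes(\cR\circ\cM))(\Phi)\,|\Phi\rangle ,
\end{equation}
where $\cR$ ranges over channels from the output of $\cM$ to a qubit. Separable states have overlap at most $1/2$ with $\Phi$. Hence $\sup_T r(\cE_T)<1/2$ means that entanglement, and with it classical information, survives at infinite depth.

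The diamond norm $\|\cA\|_\diamond$ of a linear map is the supremum of $\|(\id\otimes\cA)(X)\|_1$ over $\|X\|_1\le1$. It equals $1$ for channels and is submultiplicative under composition and tensor products \cite{Wat}.

\subsection{Stabilizer Trees with Pauli Noise}

In a \emph{stabilizer tree}, $V|\psi\rangle=U(|\psi\rangle|0\rangle^{\otimes(b-1)})$ for a Clifford unitary $U$. A Pauli channel with total error probability $\eta$ has error rate $\eta$. For $v\in\{x,y,z\}$ we write
\begin{equation}
\cN_v(\rho)=(1-p)\rho+p\,\sigma_v\rho\,\sigma_v,\qquad \cD_v(\rho)=\tfrac12(\rho+\sigma_v\rho\,\sigma_v).
\end{equation}
We say that $\cN$ \emph{contains a $\sigma_v$ flip of probability $p$} if $\cN=\cN_v\circ\cN'$ for some Pauli channel $\cN'$. Pauli channels commute, so the order is immaterial. The depolarizing channel of strength $\epsilon$, namely $\rho\mapsto(1-\epsilon)\rho+\epsilon I/2$, equals $\cN_x\circ\cN_y\circ\cN_z$ with $(1-2p)^2=1-\epsilon$. It therefore contains all three flips.

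\section{Exponential decay of information}\label{sec:decay}

A \emph{logical sequence} for $\sigma_w$ consists of Pauli operators $L[t]$ on $b^t$ qubits, for $0\le t\le T$, such that
\begin{equation}\label{seq}
L[0]=\sigma_w,\qquad L[t+1]\,V^{\otimes b^t}=V^{\otimes b^t}L[t].
\end{equation}
The weight of a Pauli operator is the number of its non-identity factors.

\begin{proposition}\label{prop:decay}
Let $L[0],\dots,L[T]$ be a logical sequence for $\sigma_w$. Suppose that $\cN$ contains a $\sigma_v$ flip of probability $p$ for each $v\in\{x,y,z\}$ such that $\sigma_v$ is a factor of one of $L[1],\dots,L[T]$. Then
\begin{equation}\label{decay}
\|\cE_T-\cE_T\circ\cD_w\|_\diamond^2\le \wt(L[T])\,(1-2p)^{2T}.
\end{equation}
\end{proposition}

\subsection{Standard and General Encoders}

We first read off the decay bounds of Ref.~\cite{YM}. Given Pauli operators $L_v$ with $L_vV=V\sigma_v$, one obtains a logical sequence by replacing, at each level, every factor $\sigma_v$ by $L_v$ and every $I$ by $I^{\otimes b}$.

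Suppose that $L_z$ consists of $b_z$ factors $\sigma_z$ and identities, as for a standard encoder, and that $\cN$ contains a $\sigma_z$ flip of probability $p_z$. Then only $\sigma_z$ occurs in the sequence, and
\begin{equation}
\|\cE_T-\cE_T\circ\cD_z\|_\diamond\le\big(\sqrt{b_z}\,|1-2p_z|\big)^T .
\end{equation}

For a general encoder, let $D_{uv}$ be the number of factors $\sigma_u$ in $L_v$. Suppose either that the noise is depolarizing, or that $\cN=\cN_x\circ\cN_z$ and neither $L_x$ nor $L_z$ contains $\sigma_y$. In the second case $u$ and $v$ range over $\{x,z\}$ only. The weights at level $T$ are the column sums of the $T$-th power of $D$. Let $g(T)$ be the largest of them. Since $\cD_x\circ\cD_z(\rho)=I/2$ and
\[
\cE_T-\cE_T\circ\cD_x\circ\cD_z=(\cE_T-\cE_T\circ\cD_z)+(\cE_T-\cE_T\circ\cD_x)\circ\cD_z ,
\]
every state $\rho$ satisfies
\begin{equation}
\|\cE_T(\rho)-\cE_T(I/2)\|_1\le2\sqrt{g(T)}\,|1-2p|^T .
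\end{equation}
This decays exponentially if $(1-2p)^2\lambda<1$, where $\lambda\le\max_v\wt(L_v)$ is the spectral radius of $D$.

Finally, in a stabilizer tree every Pauli operator $L[T]$ with $L[T]V_T=V_T\sigma_w$ is the last term of a logical sequence. Indeed, it preserves the code space, so it commutes with the stabilizers of the last layer of encoders. It is thus the encoding of a Pauli operator $L[T-1]$ with $L[T-1]V_{T-1}=V_{T-1}\sigma_w$, and we can repeat the argument. For depolarizing noise, Eq.~(\ref{decay}) therefore holds for every Pauli representative of $\sigma_w$ on the leaves.

\subsection{Proof of Proposition \ref{prop:decay}}

Two channels $\cA,\cB$ with the same input and output can always be written as mixtures of a common finite family of channels, for instance the family $\{\cA,\cB\}$:
\begin{equation}\label{mix}
\cA=\sum_yP(y)\,\cS_y,\qquad \cB=\sum_yQ(y)\,\cS_y .
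\end{equation}
Let $F=\sum_y\sqrt{P(y)Q(y)}$ be the Bhattacharyya coefficient of the two distributions. Define $h(\cA,\cB)$ as the infimum of $1-F^2$ over all representations (\ref{mix}). Clearly $0\le h\le1$ and $h(\cA,\cA)=0$.

\begin{lemma}\label{lem:h}
For all channels of matching dimensions and all $p\in[0,1]$:
\begin{itemize}
\item[(a)] $h\big((1-p)\cA+p\cB,\ p\cA+(1-p)\cB\big)\le(1-2p)^2\,h(\cA,\cB)$.
\item[(b)] $h\big((\bigotimes_i\cA_i)\circ\cG,\ (\bigotimes_i\cB_i)\circ\cG\big)\le\sum_ih(\cA_i,\cB_i)$.
\item[(c)] $\frac12\|\cA-\cB\|_\diamond\le\sqrt{h(\cA,\cB)}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\theta=1-2p$. Given Eq.~(\ref{mix}), the new pair is represented by $P'=(1-p)P+pQ$ and $Q'=pP+(1-p)Q$, and
\[
P'Q'=\theta^2PQ+(1-\theta^2)\Big(\frac{P+Q}2\Big)^2 .
\]
So $\sqrt{P'(y)Q'(y)}$ is the length of the planar vector
\[
\Big(\theta\sqrt{P(y)Q(y)},\ \ \sqrt{1-\theta^2}\ \frac{P(y)+Q(y)}2\Big).
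\]
These vectors add up to $(\theta F,\sqrt{1-\theta^2})$. By the triangle inequality, the new coefficient satisfies $F'^2\ge\theta^2F^2+1-\theta^2$, that is, $1-F'^2\le\theta^2(1-F^2)$.

(b) Take the tensor product of representations of the pairs $(\cA_i,\cB_i)$ and compose each channel in it with $\cG$. The coefficients multiply, and $1-\prod_iF_i^2\le\sum_i(1-F_i^2)$.

(c) By the triangle and Cauchy--Schwarz inequalities,
\[
\|\cA-\cB\|_\diamond\le\sum_y\big|\sqrt P-\sqrt Q\big|\,\big(\sqrt P+\sqrt Q\big)\le\sqrt{(2-2F)(2+2F)}.\qedhere
\]
\end{proof}

To prove the proposition, consider a qubit $u$ at level $t$. Let $\cP_u$ be conjugation by the factor of $L[t]$ on $u$, and put
\[
h_u=h(\cE_{T-t},\ \cE_{T-t}\circ\cP_u).
\]
If that factor is the identity then $h_u=0$. Hence the sum of $h_u$ over the leaves is at most $\wt(L[T])$.

Now let $t<T$, put $s=T-t-1$, and let $c$ range over the children of $u$. Both sides of Eq.~(\ref{seq}) are tensor products over the qubits of level $t$, so they agree factor by factor up to phases. This gives $\cV\circ\cP_u=(\bigotimes_c\cP_c)\circ\cV$. We claim that
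\begin{equation}\label{hrec}
h_u\le\sum_ch(\cE_s\circ\cN,\ \cE_s\circ\cN\circ\cP_c)\le(1-2p)^2\sum_ch_c .
\end{equation}
The first inequality is Eq.~(\ref{tree}) together with (b). In the second, a child that carries the identity contributes zero to both sides. If $c$ carries $\sigma_v$, write $\cN=\cN_v\circ\cN'$. The channel $\cN'$ commutes with $\cP_c$, so (b) allows us to drop it. The remaining pair is the one in (a), with $\cA=\cE_s$ and $\cB=\cE_s\circ\cP_c$.

Iterating Eq.~(\ref{hrec}) gives $h_{\rm root}\le(1-2p)^{2T}\wt(L[T])$. Since $\cE_T-\cE_T\circ\cD_w=\frac12(\cE_T-\cE_T\circ\cP_{\rm root})$, part (c) completes the proof. \qed

\section{Trees with distance $d\ge2$ codes}\label{sec:protect}

We turn to weak noise. In this section the encoder need not be Clifford and the noise need not be Pauli.

\begin{proposition}\label{prop:protect}
Suppose that $V$ has distance at least two and that $\cN$ has error rate $\eta\le1/(16b^4)$. Then, for all $T$,
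\begin{equation}
r(\cE_T)\le6b^2\eta .
\end{equation}
\end{proposition}

The right-hand side is at most $3/(8b^2)<1/2$, so entanglement reaches every depth. Both the range of $\eta$ and the error bound are slightly better than those in (B).

\subsection{Leakage to the environment}

Let $\cM(\rho)=\Tr_E\,W\rho W^\dagger$, where $W$ is an isometry from a qubit to an output $B$ and an environment $E$. The complementary channel is $\cM^c(\rho)=\Tr_B\,W\rho W^\dagger$. Call a linear map \emph{constant} if it has the form $X\mapsto\Tr(X)\,\tau$. We allow $\tau$ to be any operator, so that sums of constant maps are constant. The \emph{leakage} of $\cM$ is
\begin{equation}
\ell(\cM)=\min_{\cC\ \text{constant}}\|\cM^c-\cC\|_\diamond .
\end{equation}
It does not depend on the choice of $W$, because any two complementary channels can be turned into each other by a channel on the environment. Isometric channels have zero leakage.

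\begin{lemma}\label{lem:leak}
Let $\cM,\cM'$ be channels from a qubit to the same system, and let $q\in[0,1]$.
\begin{itemize}
\item[(a)] $\ell\big((1-q)\cM+q\cM'\big)\le\ell(\cM)+2\sqrt q$.
\item[(b)] If $V$ has distance at least two and $\ell(\cM)\le b^{-2}$, then $\ell(\cM^{\otimes b}\circ\cV)\le\frac12b^2\,\ell(\cM)^2$.
\item[(c)] $r(\cM)\le\frac34\,\ell(\cM)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) To dilate the mixture, prepare a control qubit in the state $|\phi_q\rangle=\sqrt{1-q}\,|0\rangle+\sqrt q\,|1\rangle$, apply a dilation of $\cM$ or of $\cM'$ controlled on it, and give the control to the environment. With $|0\rangle$ in place of $|\phi_q\rangle$, the same circuit dilates $\cM$. The two complementary channels therefore differ in diamond norm by at most $\big\||\phi_q\rangle\langle\phi_q|-|0\rangle\langle0|\big\|_1=2\sqrt q$.

(b) Write $\cA=\cM^c=\cC+\Delta$, with $\cC$ constant and $\|\Delta\|_\diamond=x=\ell(\cM)$. Then $\cA^{\otimes b}\circ\cV$ is complementary to $\cM^{\otimes b}\circ\cV$. Expand $\cA^{\otimes b}$ and group the terms by the positions of the first two factors $\Delta$:
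\begin{align}
\cA^{\otimes b}={}&\cC^{\otimes b}+\sum_i\cC^{\otimes(i-1)}\otimes\Delta\otimes\cC^{\otimes(b-i)}\nonumber\\
&+\sum_{i<j}\cC^{\otimes(i-1)}\otimes\Delta\otimes\cC^{\otimes(j-i-1)}\otimes\Delta\otimes\cA^{\otimes(b-j)} .
\end{align}
Each term in the first line traces out all but at most one qubit. By the distance assumption, it becomes constant when composed with $\cV$. In the second line, $\|\cA\|_\diamond=1$ and $\|\cC\|_\diamond\le1+x$. Hence
\[
\ell(\cM^{\otimes b}\circ\cV)\le\binom b2x^2(1+x)^{b-2}\le\tfrac12b^2x^2 ,
\]
where we used $(1+x)^{b-2}\le e^{1/b}\le b/(b-1)$ for $x\le b^{-2}$.

(c) This is the usual decoupling argument \cite{SW}, arranged to give the constant $3/4$. We use two standard facts.
\begin{itemize}
\item The Powers--St\o rmer inequality \cite{PS}: $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le\|\rho-\rho'\|_1$ for states $\rho,\rho'$.
\item Uhlmann's theorem \cite{Wat}: given purifications of $\rho$ and $\omega$, the second with a large enough purifying system, some isometry between the purifying systems gives them overlap $\|\sqrt\rho\sqrt\omega\|_1$.
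\end{itemize}
Let $\rho=(\id\otimes\cM^c)(\Phi)$, and let $\rho_w$ be $\rho$ conjugated by $\sigma_w$ on the reference qubit. The state $\rho$ is within $\ell=\ell(\cM)$, in trace norm, of an operator $\frac I2\otimes\tau$, which these conjugations fix. So $\|\rho-\rho_w\|_1\le2\ell$, and the first fact gives $\Tr\sqrt\rho\sqrt{\rho_w}\ge1-\ell$. The average
\[
S=\tfrac14\big(\sqrt\rho+\sqrt{\rho_x}+\sqrt{\rho_y}+\sqrt{\rho_z}\big)
\]
is positive and commutes with the Pauli operators on the reference. Therefore\footnote{The number $f$ is the fidelity of the transpose-channel decoder; see, e.g., Ref.~\cite{Zheng}. We do not use this.}
\[
f:=\Tr S^2=\Tr\sqrt\rho\,S\ge1-\tfrac34\ell .
\]
The state $\omega=S^2/f$ has the form $\frac I2\otimes\omega_E$, and $\|\sqrt\rho\sqrt\omega\|_1\ge\Tr(\sqrt\rho\,S)/\sqrt f=\sqrt f$.

Now $(I\otimes W)|\Phi\rangle$ purifies $\rho$, with purifying system $B$. If $|\chi\rangle$ purifies $\omega_E$, then $|\Phi\rangle\otimes|\chi\rangle$ purifies $\omega$. Apply Uhlmann's isometry to $B$ and keep only the qubit that is paired with the reference. This decoder has fidelity at least $f$.
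\end{proof}

\subsection{Proof of Proposition \ref{prop:protect}}

We show by induction that $\ell(\cE_T)\le8b^2\eta$. This holds for $T=0$. Suppose that it holds for $T$. The assumption on $\eta$ says that $4\sqrt\eta\le b^{-2}$, so $\ell(\cE_T)\le2\sqrt\eta$. Part (a) of Lemma~\ref{lem:leak}, applied to $\cE_T\circ\cN=(1-\eta)\cE_T+\eta\,\cE_T\circ\cN'$, gives
\[
\ell(\cE_T\circ\cN)\le4\sqrt\eta\le b^{-2}.
\]
Part (b) and Eq.~(\ref{tree}) then give
\[
\ell(\cE_{T+1})\le\tfrac12b^2(4\sqrt\eta)^2=8b^2\eta .
\]
Finally, part (c) gives $r(\cE_T)\le6b^2\eta$. \qed

\section{The Bell tree and other $d=1$ code trees}\label{sec:bell}

Lemma~\ref{lem:leak}(a) places no condition on where the errors occur. We can therefore treat several levels, with the noise between them, as a single faulty encoder.

\begin{proposition}\label{prop:bell}
Suppose that $V_k$ has distance at least two for some $k$, and let $n=b^k$. If $\cN$ has error rate $\eta\le1/(32n^5)$, then for all $T$,
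\begin{equation}
r(\cE_T)\le3\sqrt{2n\eta}\le\frac{3}{4n^2}.
\end{equation}
\end{proposition}

\begin{proof}
Put $a=4\sqrt{2n\eta}$, so that $a\le n^{-2}$. The first $k$ levels have $b+\dots+b^k\le2n$ edges, so the probability $q$ of an error on at least one of them satisfies $2\sqrt q\le a/2$. For $T<k$, Lemma~\ref{lem:leak}(a) gives $\ell(\cE_T)\le\ell(\cV_T)+a/2=a/2$.

In general, $\cE_{T+k}=(1-q)\,\cE_T^{\otimes n}\circ\cV_k+q\cM'$ for some channel $\cM'$. If $\ell(\cE_T)\le a$, part (a), and part (b) for the encoder $V_k$, give
\[
\ell(\cE_{T+k})\le\tfrac12n^2a^2+\tfrac12a\le a .
\]
Thus $\ell(\cE_T)\le a$ for all $T$, and part (c) applies.
\end{proof}

The encoder of the Bell tree is $V|+\rangle=|00\rangle$, $V|-\rangle=|11\rangle$. Two levels give
\[
V_2|\pm\rangle=\Big(\frac{|00\rangle\pm|11\rangle}{\sqrt2}\Big)^{\otimes2}.
\]
Tracing out one pair removes the cross terms between these two states, and each qubit of the other pair is then maximally mixed. So $V_2$ has distance at least two. Taking $n=4$, we find that the Bell tree has $r(\cE_T)\le3/64$ at every depth, for any noise of error rate at most $2^{-15}$.

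\section{Optimal Decoding with Belief Propagation}\label{sec:bp}

For stabilizer trees with Pauli noise, the error $r(\cE_T)$ is attained efficiently. The algorithm is due to Poulin \cite{Poulin} and was extended to noisy encoders in Ref.~\cite{YM}. We recall the argument for completeness.

Clifford unitaries map Pauli errors to Pauli errors. After all the encoding unitaries are undone, the output of the tree therefore has the form
\[
\sum_{L,s}P_T(L,s)\ L\rho L\otimes|s\rangle\langle s| ,
\]
where $L\in\{I,\sigma_x,\sigma_y,\sigma_z\}$ and $s$ is the syndrome. For each $s$, any decoder acts as a qubit channel $\cR_s$. Its fidelities for the four values of $L$ add up to $\langle\Phi|I\otimes\cR_s(I)|\Phi\rangle=1$, so its total fidelity is at most $\sum_s\max_LP_T(L,s)$. Measuring $s$ and undoing the most likely $L$ attains this value. The result is a Pauli channel with total error probability $r(\cE_T)$.

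For the observed $s$, the four numbers $P_T(L,s)$ can be computed from the leaves to the root. At a node, convolve the four numbers of each child with the error distribution of the edge. Then sum the products of these numbers over all $b$-qubit Pauli errors that have the observed local syndrome and act as $L$ on the decoded qubit. For fixed $b$, this takes $O(b^T)$ arithmetic operations in total, which is linear in the number of leaves.

\section{Future Directions}

The bounds in the two directions remain far apart. For the Bell tree with independent bit and phase flips of probability $p\le1/2$, Proposition~\ref{prop:decay} gives decay for $p>(1-2^{-1/4})/2\approx8\%$. Appendix~\ref{app} gives protection for $p\le1/288\approx0.35\%$, and the numerical threshold is about $0.66\%$ \cite{SHG}. The two lemmas also differ in scope. Lemma~\ref{lem:leak} applies to any encoder of distance at least two, whereas our use of Lemma~\ref{lem:h} requires logical operators that are tensor products. It would be useful to have an equally short decay bound without this requirement.

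\appendix

\section{Error analysis of the recursive decoders}\label{app}

Here we prove the bounds that Ref.~\cite{YM} states for its three recursive decoders, for stabilizer trees with Pauli noise. The decoders and the union bounds are taken from that paper, with one redundant term removed. Passing flags between the levels of a distance-two code goes back to Knill \cite{Knill}; see also Ref.~\cite{Rei}. Our change is to replace the computation of fixed points by bounds that reproduce themselves under one step. Propositions \ref{prop:decay}--\ref{prop:bell} do not depend on this appendix.

\subsection{Local recovery}

Suppose that each block is decoded separately, by a rule that corrects up to $t\ge1$ errors, and that each edge has an error with probability $p$. For a CSS code with a standard encoder and independent bit and phase flips, we may count one type of error only. Let $q_T$ be the logical error probability, with one more noisy edge placed above the root. Then
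\[
q_0=p,\qquad q_{T+1}\le p+c\,q_T^{t+1},\qquad c=\sum_{j>t}\binom bj .
\]
Assume $p\le\frac t{t+1}\big((t+1)c\big)^{-1/t}$ and put $\bar q=(1+1/t)p$. Then $c\bar q^{\,t}\le1/(t+1)$, so $p+c\bar q^{\,t+1}\le\bar q$. Hence $q_T\le\bar q$ for all $T$. In the CSS case the root edge also ensures $q_T\ge p$ when $p\le1/2$. Together with $q_T\le p+c\bar q^{\,t+1}$, this gives $q_T/p\to1$ as $p\to0$, uniformly in $T$. This is Proposition 4 of Ref.~\cite{YM}.

\subsection{One reliability bit}

Let the code have distance two, and let $\eta$ be the total error probability of an edge. Each decoded qubit is either marked or unmarked, and the leaves are unmarked. The output of a block is unmarked in two cases:
\begin{itemize}
\item no input is marked and the syndrome is trivial;
\item exactly one input is marked and some Pauli operator on it, possibly $I$, explains the syndrome. That operator is then undone.
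\end{itemize}
In all other cases the output is marked.

Call a qubit \emph{bad} if it is unmarked and has an error. Let $\mu$ and $\delta$ be the probabilities that the output at some level is marked and bad, respectively. The $b$ inputs of a block at the next level are independent, and each is bad with probability $\beta\le\delta+\eta$. A single-qubit Pauli error with trivial syndrome acts trivially on the code. Hence a marked output requires a bad input or two marked inputs, and a bad output requires a bad input together with a second input that is bad or marked. Thus
\[
\mu'\le b\beta+\binom b2\mu^2,\qquad \delta'\le\binom b2(\beta^2+2\beta\mu).
\]
Let $\eta\le1/(8b^3)$, and suppose that $\mu\le4b\eta$ and $\delta\le\eta$, as is true at the leaves. Then
\[
\mu'\le2b\eta+8b^4\eta^2\le4b\eta,\qquad \delta'\le2b(b-1)(4b+1)\eta^2\le8b^3\eta^2\le\eta .
\]
So at every depth the logical error is at most $(1+4b)\eta$, and the probability of an unmarked error is at most $8b^3\eta^2$. This implies Proposition 5 of Ref.~\cite{YM}.

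\subsection{Two reliability bits for the Bell tree}

Let bit and phase flips occur independently, each with probability $p$. The decoder keeps one mark for each type of error. For $v\in\{x,z\}$, put $\xi^v=0$ if type $v$ is marked. Otherwise put $\xi^v=-1$ if that error is present and $\xi^v=+1$ if it is absent. At the leaves $\xi^x=\xi^z=1$, and each edge changes the sign of each $\xi^v$ with probability $p$.

Undoing the CNOT adds the two phase errors and reveals the parity of the two bit errors. Undoing the Hadamard gate then exchanges the two types. The decoder marks the sum of the phase errors if either of them is marked. If exactly one bit error is marked, it attributes the syndrome to that qubit. It marks the resulting bit error if both were marked, or if neither was and the syndrome is nontrivial. In terms of the two independent inputs, these rules read
\[
\xi^x=\xi^z_1\,\xi^z_2,\qquad \xi^z=\operatorname{sgn}(\xi^x_1+\xi^x_2),\qquad \operatorname{sgn}0=0 .
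\]
Write $\xi\preceq(\mu,\delta)$ if $\Pr(\xi=0)\le\mu$ and $\Pr(\xi=-1)\le\delta$. We claim that for $p\le1/288$, at every level,
\[
\xi^x\preceq(24p,4p),\qquad \xi^z\preceq(12p,p).
\]
This holds at the leaves. After an edge, the bounds become $(24p,5p)$ and $(12p,2p)$. The next node then gives
\[
\xi^x\preceq(24p,4p),\qquad \xi^z\preceq\big((24p)^2+10p,\ (5p)^2+2\cdot24p\cdot5p\big).
\]
Since $576p^2\le2p$ and $265p^2\le p$, the claim follows. The logical bit-flip and phase-flip probabilities are therefore at most $28p$ and $13p$ at every depth. Ref.~\cite{YM} obtains $53p$ and $25.5p$, at even depths and for $p<1/408$.

\end{document}
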